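\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\ep}{\epsilon}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\TreeSwap}{\mathtt{TreeSwap}}
\newcommand{\SR}{\mathbf{SwapRegret}}

\title{From External to Swap Regret by a Cyclic Shift:\\
Short Proofs of the Reduction and Its Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagan, Daskalakis, Fishelson and Golowich showed that a learner with external regret $\ep$
after $M$ rounds yields a learner with swap regret $\ep+1/d$ after $M^d$ rounds, whatever
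the number of actions. They paired this reduction with a lower bound for oblivious,
$\ell_1$-constrained adversaries. We give simpler proofs of both theorems, in stronger forms.

The reduction follows from one inequality. The algorithm mixes $d$ learners running at
different speeds, and the swapped play of each is a fixed comparator for the next faster one.
No best-in-hindsight benchmark or induction is needed, and the bound holds at every time
$T\ge M^{d-1}$. The lower bound follows from one lemma with a half-page proof, which replaces
a six-case analysis and improves the rate from $\log^{-6}T$ to $\log^{-4}T$. A further short
argument shows that $(\ep\log N)^{\Omega(1/\ep)}$ rounds are necessary with $N$ experts, so
the exponent in the reduction is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

A learner has small \emph{external regret} if no fixed action would have served her much
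better than her own play. She has small \emph{swap regret} if the same is true of every rule
that replaces each action by another. The second guarantee is the one that leads to
correlated equilibrium \cite{Aum74}, and it is usually obtained by reduction to the first.

\subsection{Swap regret with large action spaces: existing proofs}

The classical reductions \cite{SL05,BM07} need more rounds than there are actions. Dagan,
Daskalakis, Fishelson and Golowich \cite{DDFG24} removed this dependence with their algorithm
$\TreeSwap$. Peng and Rubinstein \cite{PR24} independently found essentially the same
algorithm for the experts problem.

Both analyses pass through the reward of the \emph{best action in hindsight} on each block
of rounds. In \cite{DDFG24} these rewards are averaged into one benchmark per level of a
tree. The learner's reward and her swapped reward are bounded separately against the
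benchmarks, which then telescope. In \cite{PR24} the benchmarks are carried through an
induction that doubles the number of levels. A recent bandit version \cite{KPMP26} also uses
them. The harmonic-weights forecaster of \cite{FM26} needs no tree, but it is not a reduction
to external regret, and its guarantee on $[0,1]^N$ takes $N^{O(1/\ep)}$ rounds.

The lower bound of \cite{DDFG24} is much longer. It splits the actions into six cases,
combines up to five inequalities per case, and uses a martingale anti-concentration lemma.
The lower bounds for extensive-form games \cite{DFGSZ24} and calibration \cite{FGMS25} are
built on it.

\subsection{Main results: upper and lower bounds for swap regret}

All regrets are averaged over rounds. We begin with the main theorem of \cite{DDFG24}.

\begin{theorem}[Informal version of Theorem~\ref{thm:red}]\label{thm:i-red}
Suppose a convex class of reward functions admits a learner with external regret $\ep$ after
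$M\ge2$ rounds. Then for every $d$ it admits a learner whose swap regret is at most $\ep+2/d$
at every time $T\ge M^{d-1}$, and at most $\ep+1/d$ when $M^{d-1}$ divides $T$. The amortized
cost per round grows by only a constant factor.
\end{theorem}

This contains Theorem~1.1 of \cite{DDFG24}, which is the case $T=M^d$, and Theorem~3.1
there, which gives $\ep+3/d$ for $M^{d-1}\le T\le M^d$. Next is the accompanying lower bound.

\begin{theorem}[Restatement of Corollary~\ref{cor:l1}]\label{thm:i-low}
There is a constant $c>0$ such that the following holds for $N\ge2$ actions and
$\ep\in(0,1)$. If
\[
T\le c\cdot\min\Big\{\exp(c\,\ep^{-1/4}),\ \frac{N}{\ep^2\log^2N}\Big\},
\]
then an oblivious adversary whose reward vectors have $\ell_1$ norm at most $1$ forces
expected swap regret at least $\ep$.
\end{theorem}

Theorem~1.7 of \cite{DDFG24} has $\ep^{-1/6}$ and $\log^{12}N$ in place of $\ep^{-1/4}$ and
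$\log^2N$. Our construction also gives their adaptive lower bound (Theorem~C.1 there), with
an oblivious adversary. The last result is not needed for the first two.

\begin{theorem}[Informal version of Theorem~\ref{thm:opt}]\label{thm:i-opt}
With $N=2^{(M+1)d}$ experts, every learner can be forced to have swap regret $\Omega(1/d)$
after $M^d$ rounds.
\end{theorem}

\paragraph{Relation to earlier work.}
The algorithm is that of \cite{DDFG24}, written with threads as in \cite{PR24}. Its existing
analysis is already short, and ours is a shortcut through it: we compare consecutive threads
directly, so the benchmarks and one of the two estimates disappear. This pairing is close in
spirit to the \emph{expected fixed points} of Zhang, Anagnostides, Farina and Sandholm
\cite{ZAFS24}. They average a chain $x,\phi(x),\phi(\phi(x)),\dots$ so that only its ends
contribute, and they point out a connection with $\TreeSwap$.

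The larger saving is in the lower bound. The tree of actions, the rewards that grow with
depth, the twin actions at the leaves and the choice of swap targets come from \cite{DDFG24}.
Skipping subtrees at random comes from \cite{PR24}. We combine the two and treat the leaves
with a stopped random walk. For rewards in $[0,1]^N$, \cite{PR24} prove a lower bound of
$\Omega(\min\{1/\log T,\sqrt{N^{1-o(1)}/T}\})$. Its first term is better than that of our
Theorem~\ref{thm:low}, but it is not stated under an $\ell_1$ constraint.
Theorem~\ref{thm:i-opt} combines their swap function with the standard halving adversary for
external regret.

\subsection{Proof sketch of the upper bound (Theorem~\ref{thm:i-red})}

The learner plays the average of distributions $x_0,\dots,x_{d-1}$, ordered from fastest to
slowest. Her regret to a swap $\pi$ is the average gain from replacing each $x_k$ by
$\pi x_k$. The sum is unchanged if we replace $x_k$ by $\pi x_{k+1}$ instead, with indices
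taken modulo $d$. But $x_{k+1}$ stands still during each run of the learner that produces
$x_k$. So $d-1$ of the $d$ gains are external regrets, and the one that wraps around is at
most $1$.

\subsection{Proof sketch for the lower bound (Theorem~\ref{thm:i-low})}

The adversary sweeps a binary tree from left to right and rewards the nodes on the current
path, deeper nodes slightly more. Each right subtree is cancelled with a small probability.
Consider the weight that the learner puts on a node $v$. Weight placed during its left
subtree is regretted whenever the right subtree is cancelled, so there is little of it. Then
there is little weight during the right subtree, or she would regret not playing the right
child. Then there is little weight at any other time, or she would regret not playing the
root. Yet the weights of all actions sum to $1$ in every round.

\subsection{Discussion}

Let $\mathscr M(N,\ep)$ be the least horizon from which expected swap regret $\ep$ is
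achievable with $N$ experts. It is noted in \cite[Section~1.5]{DDFG24} that $\log N$ appears
in the base of the exponential in the upper bound on $\mathscr M$ but not in the lower bound.
For $1/\log_2N\le\ep\le1/43$, Corollaries~\ref{cor:experts} and~\ref{cor:opt} give
\[
(2\ep\log_2N)^{1/(86\ep)}\ \le\ \mathscr M(N,\ep)\ \le\ (\log(N)/\ep)^{O(1/\ep)}.
\]
Thus $\mathscr M(N,\ep)=(\log N)^{\Theta(1/\ep)}$ for $(\log_2 N)^{-0.99}\le\ep\le1/43$.
For $T\ge N\log_2^6(2N)$, Theorem~\ref{thm:low} gives swap regret $\Omega(\sqrt{N/T})$, which
is within a factor $\sqrt{\log N}$ of the upper bound in \cite{BM07}. We do not close that gap.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:red}, \ref{sec:low}
and~\ref{sec:opt} prove Theorems~\ref{thm:i-red}, \ref{thm:i-low} and~\ref{thm:i-opt}. The
three proofs are independent of each other and use no outside results.

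\section{Preliminaries}\label{sec:prelim}

Let $\MX$ be a countable set of actions and $\MF\subseteq[0,1]^{\MX}$ a convex class of
reward functions. In round $t$ the learner chooses $x^t\in\Delta(\MX)$. The adversary then
reveals $f^t\in\MF$, and the learner earns $f^t(x^t):=\sum_a x^t[a]f^t[a]$. For
$\pi:\MX\to\MX$, let $\pi x$ be the law of $\pi(a)$ when $a\sim x$. The swap regret is
\[
\SR(T):=\sup_{\pi:\MX\to\MX}\ \frac1T\sum_{t=1}^T\big(f^t(\pi x^t)-f^t(x^t)\big).
\]
External regret restricts $\pi$ to constant maps. When $\MX$ is finite, each $\pi(a)$ can be
optimized separately, so
\begin{equation}\label{eq:per-action}
T\cdot\SR(T)=\sum_{a}\max_{b}\sum_{t=1}^T x^t[a]\big(f^t[b]-f^t[a]\big).
\end{equation}
An \emph{oblivious} adversary draws $f^1,\dots,f^T$ in advance, independently of any coins
that the learner uses.

\section{The reduction from no-swap regret to no-external regret}\label{sec:red}

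\begin{assumption}[No-external regret algorithm]\label{asm}
There is an online algorithm $\Alg$ with horizon $M$ whose outputs $y^1,\dots,y^M$, on any
adaptively chosen $g^1,\dots,g^M\in\MF$, satisfy
\[
\frac1M\sum_{j=1}^M\big(g^j(z)-g^j(y^j)\big)\le\ep\qquad\text{for all }z\in\Delta(\MX).
\]
\end{assumption}

By linearity this is the usual bound against single actions $z\in\MX$. A constant sequence
$g^j$ shows that $\ep\ge0$.

Split the rounds into consecutive intervals of length $M^k$, called \emph{$k$-blocks}. Each
$(k+1)$-block consists of $M$ $k$-blocks. For $T\le M^d$, Algorithm~\ref{alg} is Algorithm~1
of \cite{DDFG24}, with thread $k$ in the role of level $d-k$.

\begin{algorithm}[ht]
\caption{$\TreeSwap(\Alg,M,d)$}\label{alg}
\begin{algorithmic}[1]
\State Run threads $k=0,\dots,d-1$ in parallel. In round $t$, play
$x^t=\frac1d\sum_{k=0}^{d-1}x_k^t$.
\Procedure{Thread}{$k$}
\For{each $(k+1)$-block $I$}
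\State Start a fresh copy of $\Alg$.
\For{each $k$-block $J\subseteq I$}
\State Let $x_k^t$ be the copy's next output, for all $t\in J$.
\State When $J$ ends, feed the copy $\frac1{|J|}\sum_{t\in J}f^t$, which lies in $\MF$.
\EndFor
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:red}
Let $M\ge2$, $d\ge1$ and $T\ge M^{d-1}$. Under Assumption~\ref{asm}, against any adaptive
adversary, Algorithm~\ref{alg} satisfies $\SR(T)\le\ep+2/d$. If $M^{d-1}$ divides $T$, then
$\SR(T)\le\ep+1/d$.
\end{theorem}

\begin{proof}
Fix $\pi$ and $k\le d-2$. During a $(k+1)$-block $I$, thread $k$ runs one copy of $\Alg$
while $\pi x_{k+1}^t$ stays equal to one distribution $z$. Assumption~\ref{asm} for this $z$
reads
\begin{equation}\label{eq:key}
\sum_{t\in I}\big(f^t(\pi x_{k+1}^t)-f^t(x_k^t)\big)\le\ep|I|.
\end{equation}
Sum this over all $k\le d-2$ and all complete $(k+1)$-blocks, charging $1$ for each of the
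$T\bmod M^{k+1}$ rounds left over. Add $f^t(\pi x_0^t)-f^t(x_{d-1}^t)\le1$ for every $t$.
Each $\pi x_k^t$ and each $x_k^t$ has now appeared exactly once, so
\[
d\sum_{t=1}^T\big(f^t(\pi x^t)-f^t(x^t)\big)\ \le\ (d-1)\ep T+T+\sum_{k=1}^{d-1}(T\bmod M^k).
\]
The last sum is $0$ if $M^{d-1}$ divides $T$. In general it is at most
$(T-M^{d-1})+\sum_{k=1}^{d-2}M^k\le T$. Divide by $dT$.
\end{proof}

\paragraph{Running time.}
Let $C$ bound the cost of one step of $\Alg$ and of adding or scaling reward functions or
distributions. Thread $k$ takes $\lceil T/M^k\rceil\le2T/M^k$ steps, so there are at most
$4T$ steps in all. A step makes $O(1)$ calls to $\Alg$, changes one term of the mixture, and
adds one $k$-block average to the running total for the enclosing $(k+1)$-block. The
amortized cost is therefore $O(C)$ per round.

\subsection{Application: swap regret for $N$ experts}

\begin{corollary}\label{cor:experts}
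Let $N\ge2$, $\MF=[0,1]^N$ and $\ep\in(0,1)$. One algorithm has swap regret at most $\ep$ at
every time $T\ge\lceil2\ln(N)/\ep^2\rceil^{4/\ep}$. It uses $O(N)$ amortized time per round,
$O(N/\ep)$ time in the worst round, and $O(N/\ep)$ space.
\end{corollary}

\begin{proof}
Exponential weights has external regret at most $\sqrt{\ln(N)/(2M)}$ over $M$ rounds
\cite[Theorem~2.2]{CL06}, and uses $O(N)$ time per step and $O(N)$ space. Apply
Theorem~\ref{thm:red} with $M=\lceil2\ln(N)/\ep^2\rceil$ and $d=\lceil4/\ep\rceil$.
\end{proof}

\section{An oblivious lower bound on swap regret}\label{sec:low}

\begin{theorem}\label{thm:low}
Let $N\ge2$, $T\ge1$ and $\lambda=\log_2(2\min\{N,T\})$. There is an oblivious adversary with
$f^t\in[0,1]^N$ and $\|f^t\|_1\le2\lambda$ against which every learner has
\[
\E[\SR(T)]\ge\frac1{4000}\min\Big\{\lambda^{-3},\ \sqrt{N/T}\Big\}.
\]
\end{theorem}

Dividing the rewards by $2\lambda$ gives the next statement. It implies
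Theorem~\ref{thm:i-low}, since $\lambda\le\log_2(2T)$ and $\lambda\le2\log_2N$.

\begin{corollary}\label{cor:l1}
An oblivious adversary with $f^t\in[0,1]^N$ and $\|f^t\|_1\le1$ forces
$\E[\SR(T)]\ge\frac1{8000}\min\{\lambda^{-4},\ \lambda^{-1}\sqrt{N/T}\}$.
\end{corollary}

\subsection{Construction of the adversary}

Let $D\ge0$ be the largest integer with $2^D\le\min\{T,(N+1)/3\}$, and put
\[
h=D+1,\qquad B=\lfloor T/2^D\rfloor,\qquad L=\lceil2\sqrt B\,\rceil.
\]
Then $h\le\lambda$, $2^DB\ge T/2$ and $B\le\max\{2,6T/N\}$.

\paragraph{Actions.}
Take the complete binary tree of depth $D$. Its nodes are binary strings, its root is
$\emptyset$, and $v$ has left child $v0$ and right child $v1$. Starting from round $1$, give
the leaves $B$ consecutive rounds each, from left to right. Let $I_v$ be the set of rounds
given to leaves in the subtree of $v$. Each internal node is an action, and each leaf $\ell$
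has two actions $\ell^+,\ell^-$, with $I_{\ell^\pm}:=I_\ell$. This uses $3\cdot2^D-1\le N$
actions. Any other action $a$ has $I_a$ empty.

\paragraph{Randomness.}
Independently, \emph{cut} each right child with probability $1/(4h)$ and draw a uniform sign
$Z_t\in\{\pm1\}$ for each round. A round $t\in I_\ell$ is \emph{live} if no node on the path
from the root to the leaf $\ell$ (inclusive) is cut, and the signs of the earlier live rounds
in $I_\ell$ have a sum of absolute value less than $L$. Rounds after $2^DB$ are not live. Let
$S_\ell$ be the sum of the signs of all live rounds in $I_\ell$, so that $|S_\ell|\le L$.

\paragraph{Rewards.}
Let $\rho(v)=1+|v|/h\in[1,2)$. In a live round $t\in I_\ell$, set
\[
u^t[v]=\rho(v)\ \text{ for each proper ancestor $v$ of $\ell$},\qquad
u^t[\ell^\pm]=\rho(\ell)\pm Z_t.
\]
All other entries are $0$, and $u^t=0$ if $t$ is not live. The adversary plays $f^t=u^t/3$.
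This vector lies in $[0,1]^N$ and has at most $h+1\le2\lambda$ nonzero entries.

We identify a leaf $\ell$ with the uniform mixture of $\ell^+$ and $\ell^-$. Then
\emph{every} node $v$ earns $\rho(v)$ in the live rounds of $I_v$, and $0$ otherwise.

\subsection{Proof of Theorem~\ref{thm:low}}

Fix an action $a$. Let $w_t=x^t[a]$ if $t$ is live and $w_t=0$ otherwise, and write
$w(I)=\sum_{t\in I}w_t$. Define
\[
G(b)=\sum_{t=1}^T x^t[a]\big(u^t[b]-u^t[a]\big),\qquad g_a=\E\Big[\max_bG(b)\Big].
\]
The maximum is nonnegative because $G(a)=0$, and it is at least the gain of any mixture.

\begin{lemma}\label{lem:one}
For every action $a$, we have $\E[w([T])]\le40\max\{h^3,L\}\cdot g_a$.
\end{lemma}

\begin{proof}
The root earns $1$ in every live round, while $a$ earns at most $3$, and only in $I_a$. So
$G(\emptyset)\ge w([T])-3w(I_a)$, which gives $\E[w([T])]\le g_a+3\,\E[w(I_a)]$. It remains to
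show that $\E[w(I_a)]\le13\max\{h^3,L\}\,g_a$. This is trivial if $I_a$ is empty.

\emph{Case 1: $a$ is an internal node $v$.} Let $z_0=w(I_{v0})$ and $z_1=w(I_{v1})$. Then
\[
G(v0)=z_0/h-\rho(v)z_1,\qquad G(v1)=z_1/h-\rho(v)z_0.
\]
If $v1$ is cut, then $z_1=0$ and $G(v0)=z_0/h$. This event has probability $1/(4h)$. It is
independent of $z_0$, because it affects no round before $I_{v1}$. Hence
$\E[z_0]\le4h^2g_a$. The second identity now gives
$\E[z_1]\le hg_a+2h\,\E[z_0]\le9h^3g_a$. So $\E[z_0+z_1]\le13h^3g_a$.

\emph{Case 2: $a=\ell^\pm$.} Swapping $a$ to its twin gains $\mp2X$, where
$X=\sum_{t\in I_\ell}w_tZ_t$. Both $w_t$ and the liveness of $t$ are determined by the cuts,
the learner's coins and the signs before round $t$. Therefore $\E[X]=0$. For the same reason
the cross terms in $\E[XS_\ell]$ vanish, leaving $\E[XS_\ell]=\E[w(I_\ell)]$. Thus
\[
g_a\ \ge\ \E[\max\{\mp2X,0\}]\ =\ \E|X|\ \ge\ \E[XS_\ell]/L\ =\ \E[w(I_\ell)]/L.\qedhere
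\]
\end{proof}

A round in $I_\ell$ is live unless a node on the path to $\ell$ is cut or $|S_\ell|=L$. The
first event has probability at most $D/(4h)\le1/4$. The second has probability at most
$\E[S_\ell^2]/L^2\le B/L^2\le1/4$, since the cross terms again vanish. So the expected number
of live rounds is at least $2^DB/2\ge T/4$.

The number of live rounds is also the sum of $w([T])$ over all actions $a$. By
\eqref{eq:per-action} and Lemma~\ref{lem:one},
\[
\E[\SR(T)]=\frac1{3T}\sum_ag_a\ \ge\ \frac1{480\max\{h^3,L\}}.
\]
Finally, $h\le\lambda$ and $L\le3\sqrt B\le8\max\{1,\sqrt{T/N}\}$. \qed

\section{Optimality of the reduction}\label{sec:opt}

\begin{theorem}\label{thm:opt}
Let $M,d\ge1$, $N\ge2^{(M+1)d}$ and $T\le M^d$. There is an oblivious adversary with rewards
in $[0,1]^N$ against which every learner has $\E[\SR(T)]\ge1/(42d)$.
\end{theorem}

\begin{proof}
\emph{Construction of the adversary.}
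Label actions by the $d$-tuples of nonempty binary strings of length at most $M$. Any
remaining actions always earn $0$ and are incomparable to the others in the order below. Let
$m(a,b)$ be the number of leading coordinates in which $a$ and $b$ agree. Write $a\prec b$ if
$a\ne b$ and, in the first coordinate where they differ, the string of $a$ is a prefix of the
string of $b$. This is a partial order, and
\begin{equation}\label{eq:order}
a\preceq b\preceq e\quad\Longrightarrow\quad m(a,e)=\min\{m(a,b),m(b,e)\}.
\end{equation}

Index the rounds by tuples $t=(t_1,\dots,t_d)\in[M]^d$ in lexicographic order, of which the
first $T$ are played. For each $k\in[d]$ and $\sigma\in[M]^{k-1}$, draw an independent
uniform string $r_\sigma\in\{0,1\}^M$. Let $y^t$ be the action whose $k$th coordinate is the
first $t_k$ bits of $r_{t_1\dots t_{k-1}}$. Then $y^s\prec y^t$ for $s<t$, and $m(y^s,y^t)$
is the number of leading digits that $s$ and $t$ share. Set
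\[
u^t[a]=1+\frac{m(y^t,a)}{2d}\ \text{ if }y^t\preceq a,\qquad u^t[a]=0\ \text{ otherwise}.
\]
The adversary plays $\frac23u^t$. Let $R$ be the expected swap regret with respect to $u$,
and let $q=\E\big[\frac1T\sum_t\sum_{a\succ y^t}x^t[a]\big]$.

\emph{Swapping to $y^T$.}
The last bit of $y^t$ is not used before round $t$, so $\E[x^t[y^t]]\le1/2$. The learner's
expected average reward is thus at most $\frac32(\frac12+q)$. The action $y^T$ earns at least
$1$ in every round. Hence $R\ge\frac14-\frac32q$.

\emph{Swapping to the last predecessor.}
Let $\pi(a)=y^\tau$ for the last $\tau\le T$ with $y^\tau\preceq a$, and let $\pi(a)=a$ if
there is no such $\tau$. If $y^t\preceq a$, then $y^t\preceq\pi(a)\preceq a$. So by
\eqref{eq:order} this swap never lowers a reward.

Now condition on $y^1,\dots,y^t$ and the learner's coins. Take $a\succ y^t$ and put
$k=m(y^t,a)+1$, so that the string $a_k$ is longer than $t_k$. Bit $t_k+1$ of
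$r_{t_1\dots t_{k-1}}$ is still unused, so with probability $1/2$ it differs from bit $t_k+1$
of $a_k$. In that event $y^{s}\not\preceq a$ for $s=(t_1,\dots,t_{k-1},t_k+1,1,\dots,1)$, and
by transitivity the same holds for all later rounds. Then $t\le\tau<s$, so $\tau$ shares its
first $k$ digits with $t$, and $u^t[\pi(a)]\ge u^t[a]+1/(2d)$. Hence $R\ge q/(4d)$.

The two bounds give $(1+6d)R\ge1/4$, so $\frac23R\ge1/(42d)$.
\end{proof}

\begin{corollary}\label{cor:opt}
If $1/\log_2N\le\ep\le1/43$, then $\mathscr M(N,\ep)\ge(2\ep\log_2N)^{1/(86\ep)}$.
\end{corollary}

\begin{proof}
Take $d=\lfloor1/(43\ep)\rfloor\ge1/(86\ep)$ and
$M=\lfloor\log_2(N)/d\rfloor-1\ge2\ep\log_2N$. By Theorem~\ref{thm:opt}, every learner can be
forced to have expected swap regret above $\ep$ at $T=M^d$.
\end{proof}

\end{document}
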